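# Scaling Law of Local Minima in Neural Koopman Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural Koopman models are trained by local search on a nonconvex multi-step loss, whereas existing error bounds describe a prescribed or an optimal latent space. This paper bounds the error of *every* second-order stationary point. We study the discounted infinite-horizon population loss with an unrestricted encoder that retains the state. The inputs are independent and random, and the discounted Koopman operator is a strict contraction. No finite-dimensional embedding is assumed to exist. For state dimension $d$ and effective horizon $T$, every second-order stationary point of latent dimension $n\ge 2k+3d$ has at most $12T^2$ times the excess loss of the best model of dimension $k$. If the trajectories have $\beta\ge1$ derivatives in time, its excess loss is $\mathcal O((n/d)^{1-2\beta})$ uniformly in the horizon, while the global minimum is $\mathcal O((n/d)^{-2\beta})$. Both exponents are sharp, so in the worst case local optimization costs exactly one power of the latent dimension. For $\beta\le1/2$, local minima admit no decay that is uniform in the horizon. For bounded autonomous systems, we extend the first bound to finite networks trained on the same data as the transition matrix, up to sampling terms and the regression residual of the last hidden layer.

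## I. Introduction

A neural Koopman model lifts the state of a nonlinear system into a latent space and advances it with a linear map [2], [3]. The prediction is then linear in the input, which makes model predictive control a convex problem [4]. The encoder and the linear map are learned together by descending a multi-step prediction loss. This loss is nonconvex, so the model that training returns need not be the best model of its size.

Approximation theory for Koopman models leaves this step out. Convergence results and finite-data bounds treat a given dictionary [5], [6]. Abuduweili, Pang, Li, and Liu [1] derive a scaling law in the sample size and the latent dimension. For learned encoders, their bound contains a *representation-learning gap* that is left uncontrolled, and they note that universal approximation does not show that training selects good subspaces. Sakata, Miyauchi, and Kawahara [7] likewise assume that the learned spaces become dense. The basic question therefore remains: does a larger latent dimension improve the models at which training can stop, and at what rate?

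We answer this question for the architecture of [1], with the gap measured in the multi-step loss. We treat all second-order stationary points. These include all local minima, and gradient descent avoids the other stationary points under standard conditions [8]. The first three results below concern the discounted infinite-horizon population loss and an unrestricted encoder, under the two assumptions of Section II. The contributions are:

- **A bound for every stationary point.** Roughly doubling the latent dimension makes every second-order stationary point competitive with the global optimum, up to a factor that depends only on the horizon (Theorem 1). The dynamics need only be measurable.
- **A scaling law for local optimization.** For trajectories with $\beta\ge1$ time derivatives, every such point has excess loss $\mathcal O((n/d)^{1-2\beta})$, compared with $\mathcal O((n/d)^{-2\beta})$ at the optimum (Theorem 2). The exponents and constants do not depend on the state dimension or the horizon.
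- **Matching lower bounds.** Both exponents are attained by scalar systems. A local minimum can be worse than the global minimum of the same dimension by a factor of order $n^2$ (Theorem 3).
- **Finite networks and finite data.** For bounded autonomous systems, Theorem 1 persists when the encoder is a finite network trained on the same trajectories as the transition matrix. The added terms do not grow with $n$ and involve no leverage condition (Theorem 4).

## II. Preliminary: Koopman Models and the Multi-Step Loss

Consider $x_{t+1}=f(x_t,u_t)$, where $f$ is measurable, $x_t\in\mathbb R^d$, and $u_t\in\mathbb R^{n_u}$. The initial state has a law $\mu$ with finite second moment. Let $\mu^+$ be the law of $x_1$, and fix a discount $\rho\in(0,1)$.

**Assumption 1 (Independent Inputs).** The inputs are i.i.d. and independent of $x_0$, with mean zero and identity covariance. The autonomous case $n_u=0$ is allowed.

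**Assumption 2 (Bounded Koopman Operator).** $\mu^+\le M^2\mu$ for a constant $M\ge 1$ with $\theta:=M\sqrt\rho<1$.

An invariant $\mu$ satisfies Assumption 2 with $M=1$. For any dynamics and any laws $\mu_t$ of the states along an episode, the occupation measure $(1-\rho')\sum_t\rho'^t\mu_t$ satisfies it whenever $\rho<\rho'<1$, with $M^2=1/\rho'$.

Let $\mathcal H=L_2(\mu)$, and define
$$
(\mathcal K\psi)(x)=\mathbb E\,\psi(f(x,u)),\qquad S=\sqrt\rho\,\mathcal K,\qquad T=\frac1{1-\theta^2}.
$$
Then $\|S\|\le\theta$ and $\mathbb E\,\psi(x_t)^2\le M^{2t}\|\psi\|^2$. We call $T$ the **effective horizon**, and we write $x\in\mathcal H^d$ for the vector of coordinate functions. For a vector with entries in a Hilbert space, squared norms are summed over the entries. Matrices mix the entries, and operators act on each entry.

As in [1], the latent state is $\Phi=[x;\Psi]\in\mathcal H^n$, and the readout is $\mathbf P=[I_d,0]$. The model and its loss are
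$$
\hat z_0=\Phi(x_0),\qquad \hat z_{t+1}=\mathbf A\hat z_t+\mathbf Bu_t,\qquad
\mathcal L=\frac1T\sum_{t\ge0}\rho^t\,\mathbb E\,|\mathbf P\hat z_t-x_t|^2 .
\tag{1}
$$
Up to a constant factor, this is the prediction loss of [1] without truncation of the sum. We do not include the auxiliary losses of [1].

The parameters are $\Psi\in\mathcal H^{n-d}$, $\mathbf B$, and $\mathbf A$. We require $A:=\sqrt\rho\,\mathbf A$ to be *stable*, meaning that its spectral radius is below one. The loss is smooth on this open set. A point is **second-order stationary** if, along every smooth curve through it, the first derivative of $\mathcal L$ vanishes and the second is nonnegative.

## III. Stationary Points and Scaling Analysis

We first reduce (1) to an approximation problem for a sequence in a Hilbert space. We then bound the residual at a stationary point and derive the scaling law and its converse.

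The reduced problem is a form of $H^2$ model reduction, whose first-order conditions go back to Wilson [9]. For scalar rational approximation, Baratchart, Olivi, and Wielonsky [10] show that critical points generically converge as the degree grows. Uniqueness of the critical point at large degree is known for special classes of Cauchy transforms [11]. Regalia and Mboup [12] bound the error at fixed points of the Steiglitz–McBride iteration by a Hankel singular value, but these points are generally not stationary for the prediction loss. Hardt, Ma, and Recht [13] analyze gradient descent when the true system is linear and satisfies a condition on its poles. To our knowledge, no rate was known that holds at all local minima for general nonlinear systems.

Two of our tools are borrowed. Orthogonal realizations are standard in rational approximation [14], and the use of a spare coordinate to build a descent direction comes from low-rank optimization [15]. Here no coordinate is exactly spare. We find a nearly spare one by counting dimensions, and use the contractivity of $S$ to show that it yields negative curvature.

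### A. Setting and Error Decomposition

A constant input matrix cannot represent general nonlinear plants [16]. We first remove the resulting error floor. Let $\mathcal G=\mathcal H\oplus\mathbb R^{n_u}$, write $\xi^\circ$ for the $\mathcal H$-component of $\xi\in\mathcal G$, and define $J:\mathcal H\to\mathcal G$ by
$$
J\psi=\Big(\psi,\ \sqrt{\rho(1-\rho)}\sum_{s\ge0}\rho^s\,\mathbb E[\psi(x_{s+1})u_s]\Big).
$$

**Lemma 1 (Error Decomposition).** *Under Assumptions 1 and 2, $\sum_t\|JS^t\psi\|^2\le T\|\psi\|^2$ for every $\psi\in\mathcal H$. Moreover, $\mathcal L=\mathcal L_\infty+\mathcal E$, where $\mathcal L_\infty\ge0$ does not depend on $n$ or on the parameters, $\mathcal L_\infty=0$ if $n_u=0$, and*
$$
\mathcal E=\frac1T\sum_{t\ge0}\|y_t-\mathbf PA^tZ\|^2,\qquad y_t=JS^tx,\qquad Z=\Big(\Phi,\sqrt{\tfrac{\rho}{1-\rho}}\,\mathbf B\Big)\in\mathcal G^n. \tag{2}
$$

*Proof.* Give random sequences the squared norm $\sum_t\rho^t\mathbb E\xi_t^2$. By Assumption 1, a sequence $\xi_t=\psi_t(x_0)+\sum_{s<t}G_{t-1-s}^\top u_s$ has squared norm
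$$
\sum_t\rho^t\Big(\|\psi_t\|^2+\frac{\rho}{1-\rho}|G_t|^2\Big).
$$
Such sequences therefore form a closed subspace. We identify it isometrically with $\ell^2(\mathcal G)$ through the coordinates $\rho^{t/2}(\psi_t,\sqrt{\rho/(1-\rho)}\,G_t)$. By the Markov property, the inner product of $\xi$ with $(\psi(x_t))_t$ is
$$
\sum_t\rho^t\langle\mathcal K^t\psi,\psi_t\rangle+\sum_t\rho^{t+1}G_t^\top\sum_s\rho^s\,\mathbb E[(\mathcal K^t\psi)(x_{s+1})u_s].
$$
Hence the orthogonal projection of $(\psi(x_t))_t$ onto the subspace is $(JS^t\psi)_t$. Its squared norm is at most $\sum_t\rho^t\mathbb E\psi(x_t)^2\le T\|\psi\|^2$. The predictions of the model lie in the subspace and have coordinates $\mathbf PA^tZ$. Pythagoras' theorem gives (2). If $n_u=0$, the true trajectory also lies in the subspace. ∎

We call $\mathcal E$ the **excess loss** and write $\mathcal E^\star(n)$ for its infimum at latent dimension $n$. For $\psi\in\mathcal H^d$, define the Hilbert–Schmidt operator and its singular-value tail
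$$
\mathcal X_\psi:\ell^2(\mathbb R^d)\to\mathcal H,\qquad \mathcal X_\psi h=\sum_th_t^\top S^t\psi,\qquad \tau_k(\psi)=\frac1T\sum_{j>k}\sigma_j(\mathcal X_\psi)^2.
$$
The number $\tau_k:=\tau_k(x)$ is the error of the best $k$-term principal-component approximation of the discounted trajectories, averaged over the inputs. A model of dimension $k\ge d$ gives an approximation of $\mathcal X_x$ of rank at most $k$. So does truncation after $\lfloor k/d\rfloor$ steps. Thus
$$
\tau_k\le\mathcal E^\star(k),\qquad \tau_k\le\theta^{2\lfloor k/d\rfloor}\|x\|^2. \tag{3}
$$

### B. Curvature: What Can a Stationary Point Leave Unexplained?

Until the end of Proposition 1, the target $y\in\ell^2(\mathcal G^d)$ in (2) is arbitrary. Retention of the state is the constraint $\mathbf PZ^\circ=y_0^\circ$.

A change of latent coordinates replaces $\mathbf P$ by a matrix $C$ of rank $d$. Any smooth curve $(A_\epsilon,C_\epsilon,Z_\epsilon)$ with $C_\epsilon Z_\epsilon^\circ=y_0^\circ$ can be conjugated smoothly back to the readout $\mathbf P$ without changing its loss. Second-order stationarity therefore applies to all such curves.

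*Orthogonal coordinates.* Suppose first that $(C,A)$ is observable. Choose coordinates in which the observability Gramian is the identity, so that $A^\top A+C^\top C=I$. Complete these columns to an orthogonal matrix
$$
U=\begin{bmatrix}A&L\\ C&D\end{bmatrix}\in\mathbb R^{(n+d)\times(n+d)}.
$$
After rotating the last $d$ columns, we may assume that $D^\top(CC^\top)^{-1}D=\operatorname{diag}(\gamma_1,\dots,\gamma_d)$. Put $\ell_i=-C^\top(CC^\top)^{-1}De_i$. Since $AC^\top=-LD^\top$,
$$
\ell_i^\top\ell_j=\gamma_i\delta_{ij},\qquad C\ell_i=-De_i,\qquad A\ell_i=\gamma_iLe_i. \tag{4}
$$
Let $\Theta_0=D$ and $\Theta_t=CA^{t-1}L$ for $t\ge1$, and define
$$
q_t=\sum_{s\ge0}(CA^s)^\top y_{t+s},\qquad g_t=\sum_{s\ge0}\Theta_s^\top y_{t+s},\qquad v=g_0^\circ .
$$
These satisfy $[q_{t+1};y_t]=U[q_t;g_t]$. Let $[z_{t+1};\hat y_t]=U[z_t;\eta_t]$ for a square-summable sequence $\eta$. Subtracting the two recursions, taking norms, and telescoping gives
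$$
\sum_t\|y_t-\hat y_t\|^2=\|q_0-z_0\|^2+\sum_t\|g_t-\eta_t\|^2. \tag{5}
$$
This identity needs only that $U$ is orthogonal and $A$ is stable. With $y=0$, it shows that $\mathcal Ob:=(CA^tb)_t$ and convolution with $\Theta$ are isometries.

Take $\eta=0$ and $z_0=Z$ in (5). The constraint reads $C(q_0-Z)^\circ=-Dv$. The loss is a convex quadratic in $Z$, so stationarity in $Z$ gives
$$
q_0-Z=\sum_j\ell_jv_j,\qquad T\mathcal E=\sum_{i=1}^d\Big(\gamma_i\|v_i\|^2+\sum_t\|g_{t,i}\|^2\Big). \tag{6}
$$

If $(C,A)$ is unobservable, choose coordinates with
$$
A=\begin{bmatrix}A_1&0\\ *&A_2\end{bmatrix},\qquad C=[C_1,0],\qquad \|A_2\|\le1,
$$
where $(C_1,A_1)$ is observable and normalized as above. We then build $U$ from $(C_1,A_1)$ and pad $L$ and $\ell_i$ with zeros. Equations (5) and (6) hold for the first block of the latent state.

**Proposition 1 (Curvature Inequality).** *Consider a second-order stationary point and an index $i$. For a unit vector $b$ and a vector $c$ with $Cb=Cc=0$, put*
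$$
Y=\sum_t(c^\top A^tb)\,g_{t,i}^\circ+\gamma_i(c^\top b)\,v_i .
$$
*(i) If $(C,A)$ is observable, put $\psi_t=c^\top q_t$, $r_t=c^\top A^tLe_i$, and $\chi_t=\sum_sr_sg_{t+s+1,i}$. Then*
$$
\|Y\|^2\le\sum_t\big(2\|\psi_t\|^2+\|\chi_t\|^2\big)+\gamma_i\big(2\|\psi_0^\circ\|^2+\|\chi_0^\circ\|^2\big). \tag{7}
$$
*(ii) If $(C,A)$ is unobservable and $b,c$ lie in the second block, then $Y=0$.*

*Proof.* Steps 1–3 prove (i), and Step 4 proves (ii). Write $\hat\psi_t=c^\top A^tZ$.

*Step 1 (first-order condition).* Let
$$
p_t=q_t-A^tZ=\sum_s(CA^s)^\top(y_{t+s}-CA^{t+s}Z).
$$
The derivative of $T\mathcal E$ along $A+\epsilon Acc^\top$, with $C$ and $Z$ fixed, is $-2\sum_t\langle c^\top A^\top p_{t+1},\hat\psi_t\rangle$. Since $Cc=0$, we have $c^\top A^\top p_{t+1}=c^\top p_t=\psi_t-\hat\psi_t$. The derivative vanishes, so the Cauchy–Schwarz inequality gives
$$
\sum_t\|\hat\psi_t\|^2\le\sum_t\|\psi_t\|^2. \tag{8}
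$$
Also $\hat\psi_0=\psi_0$, by (6) and $c^\top\ell_j=0$.

*Step 2 (a feasible curve).* We write a function $w\in\mathcal H$ into the latent direction $b$ and connect the direction $c$ to the output. Set
$$
A_\epsilon=A+\epsilon Le_ic^\top,\qquad C_\epsilon=C+\epsilon De_ic^\top,\qquad Z_\epsilon=Z+\epsilon\,b\,w+\ell_i\zeta_\epsilon,
$$
where $\zeta_\epsilon=\epsilon\hat\psi_0^\circ+\epsilon^2(c^\top b)w$. By (4),
$$
C_\epsilon Z_\epsilon^\circ=y_0^\circ-De_i\zeta_\epsilon+\epsilon De_i\big(\hat\psi_0^\circ+\epsilon(c^\top b)w\big)=y_0^\circ,
$$
so the curve is feasible. The states $z_t=A_\epsilon^tZ_\epsilon$ obey the recursion in (5) with $\eta_t=\epsilon e_ic^\top z_t$. Since $b\perp\ell_j$ for every $j$,
$$
T\mathcal E(\epsilon)=\text{const}+\epsilon^2\|w\|^2+\gamma_i\|v_i-\zeta_\epsilon\|^2+\sum_t\|g_{t,i}-\epsilon c^\top z_t\|^2. \tag{9}
$$

*Step 3 (second derivative).* By (4), $c^\top A^t\ell_i=\gamma_ir_{t-1}$, with $r_{-1}=0$. Hence, in $\ell^2(\mathcal G)$,
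$$
c^\top z_t=\hat\psi_t+\epsilon\Big[(c^\top A^tb)w+\gamma_ir_{t-1}\hat\psi_0^\circ+\sum_{s<t}r_{t-1-s}\hat\psi_s\Big]+\mathcal O(\epsilon^2).
$$
The coefficient of $\epsilon^2$ in (9) is therefore
$$
\|w\|^2-2\langle Y,w\rangle+\sum_t\big(\|\hat\psi_t\|^2-2\langle\chi_t,\hat\psi_t\rangle\big)+\gamma_i\big(\|\hat\psi_0^\circ\|^2-2\langle\chi_0^\circ,\hat\psi_0^\circ\rangle\big).
$$
It is nonnegative for every $w$. Taking $w=Y$ and using $2|\langle\chi,\hat\psi\rangle|\le\|\chi\|^2+\|\hat\psi\|^2$ together with Step 1 gives (7).

*Step 4 (unobservable case).* The same curve is feasible. The term $\epsilon bw$ now lies outside the first block, so (9) holds without $\epsilon^2\|w\|^2$. The coefficient of $\epsilon^2$ is $-2\langle Y,w\rangle$ plus terms independent of $w$. It can be nonnegative for every $w$ only if $Y=0$. ∎

We now return to the Koopman target $y_t=JS^tx$. In this case $q_t=JS^t\bar q$ and $g_t=JS^tv$, where
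$$
\bar q=\sum_s(CA^s)^\top S^sx,\qquad v=\sum_s\Theta_s^\top S^sx,\qquad [S\bar q;x]=U[\bar q;v]. \tag{10}
$$
The whole error is thus generated by the single **residual observable** $v$. By (6) and Lemma 1,
$$
\mathcal E\le\sum_i(1+\gamma_i/T)\|v_i\|^2. \tag{11}
$$

We use von Neumann's inequality [17] in the following form. If $G$ is holomorphic in the open unit disc, then $\|G(S)\|\le\max_{|z|\le\theta}|G(z)|$.

**Proposition 2 (Residual Bound).** *Under Assumptions 1 and 2, let $k\ge0$, $\nu:=n-2k-2d\ge1$, and $a\in[0,1)$. Put $x^a=(I-aS)x$ and $R_a(z)=(1-a)/(1-az)$. At every second-order stationary point and for every $i$,*
$$
\Big(\frac{1+a}2+\gamma_i(1-a)\Big)^2\|R_a(S)v_i\|^2\le\frac{3T(T+\gamma_i)}{\nu}\,\tau_k(x^a). \tag{12}
$$

*Proof.* Suppose first that $(C,A)$ is observable, and write $\mathcal X=\mathcal X_{x^a}$.

*Step 1 (the right side of (7)).* Let $Cb=0$ and $L^\top b=0$, and put $c=(I-aA^\top)b$. Then $Cc=aDL^\top b=0$. We have $\psi_t=JS^t\psi$ and $\chi_t=JS^t\chi$, where $\psi=c^\top\bar q$ and $\chi=\sum_sr_sS^{s+1}v_i$. By (7) and Lemma 1,
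$$
\|Y\|^2\le(T+\gamma_i)\big(2\|\psi\|^2+\|\chi\|^2\big). \tag{13}
$$
Equation (10) gives $b^\top A\bar q=S\,b^\top\bar q$. Therefore
$$
\psi=(I-aS)\,b^\top\bar q=\mathcal X(\mathcal Ob).
$$
Let $h_t=b^\top A^tLe_i$. Then $h_0=0$ and $r_t=h_t-ah_{t+1}$, so $\chi=(S-a)\sum_th_tS^tv_i$. Every contraction satisfies $\|(S-a)\xi\|\le\|(I-aS)\xi\|$. Hence
$$
\|\chi\|\le\|\mathcal X(\Theta e_i*h)\|.
$$
Finally, $AA^\top+LL^\top=I$ gives $\|h\|_{\ell^2}\le|b|$.

*Step 2 (a nearly spare direction).* Let $\mathcal U$ be spanned by $k$ leading right singular vectors of $\mathcal X$. Impose the further conditions $\mathcal Ob\perp\mathcal U$ and $\Theta e_i*h\perp\mathcal U$. In total, $b$ satisfies at most $2d+2k$ linear conditions, so it ranges over a subspace of dimension at least $\nu$.

Both $b\mapsto\mathcal Ob$ and $b\mapsto\Theta e_i*h$ are contractions from this subspace into $\mathcal U^\perp$. On $\mathcal U^\perp$, the squared Hilbert–Schmidt norm of $\mathcal X$ is $T\tau_k(x^a)$. Averaging over an orthonormal basis yields a unit vector $b$ with
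$$
2\|\psi\|^2+\|\chi\|^2\le3T\tau_k(x^a)/\nu. \tag{14}
$$

*Step 3 (the left side of (7)).* We have $Y=F(S)v_i$, where
$$
F(z)=b^\top(I-aA)(I-zA)^{-1}b+\gamma_i\,b^\top(I-aA)b.
$$
For $|z|\le1$, the matrix $X=\frac{z-a}{1-az}(A-a)(I-aA)^{-1}$ is a contraction. Direct multiplication gives
$$
(1-az)(I-aA)(I-zA)^{-1}=(1-a^2)(I-X)^{-1}.
$$
The Hermitian part of $(I-X)^{-1}$ is at least $\frac12I$. Indeed, for $\xi=(I-X)\eta$,
$$
2\operatorname{Re}\langle\eta,\xi\rangle-|\xi|^2=|\eta|^2-|X\eta|^2\ge0. \tag{15}
$$
Also $b^\top(I-aA)b\ge1-a$ and $\operatorname{Re}(1-az)\ge1-a$. Consequently,
$$
\operatorname{Re}\big[(1-az)F(z)\big]\ge\frac{1-a^2}2+\gamma_i(1-a)^2\qquad(|z|\le1).
$$
Von Neumann's inequality, applied to $R_a/F$, gives
$$
\Big(\frac{1+a}2+\gamma_i(1-a)\Big)\|R_a(S)v_i\|\le\|Y\|.
$$
Together with (13) and (14), this proves (12).

In the unobservable case, take any unit vector $b$ in the second block and $c=(I-aA_2^\top)b$. Step 3 applies with $A_2$ in place of $A$, and $Y=0$ by Proposition 1(ii). Hence $v_i=0$. ∎

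### C. Error Bound and Capacity Scaling Law

**Theorem 1 (Error Bound for All Stationary Points).** *Under Assumptions 1 and 2, let $k\ge0$ and $n>2k+2d$. Every second-order stationary point of latent dimension $n$ satisfies*
$$
\mathcal E\le\frac{12\,d\,T^2}{n-2k-2d}\;\tau_k. \tag{16}
$$
*In particular, $\mathcal E\le12T^2\mathcal E^\star(k)$ if $k\ge d$ and $n\ge2k+3d$. For every $n\ge3d$,*
$$
\mathcal E\le12T^2\,\theta^{\,n/d-5}\,\|x\|^2 .
$$

*Proof.* Proposition 2 with $a=0$ gives
$$
(1+\gamma_i/T)\|v_i\|^2\le3\Big(\frac{T+\gamma_i}{1/2+\gamma_i}\Big)^2\frac{\tau_k}\nu\le\frac{12T^2\tau_k}{\nu}. \tag{17}
$$
Summing over $i$ and using (11) proves (16). The other claims follow from (3), with $k=\lfloor(n-3d)/2\rfloor$ for the last one. ∎

*What Theorem 1 says about training.* For every system covered by the assumptions, the gap between a stationary point and the global optimum tends to zero as $n$ grows. No density assumption on the learned features is needed. The bound is determined by one singular value decomposition of the trajectories, so it does not require a trained model.

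The universal exponential bound is informative only when $n/d$ exceeds the horizon. Below that scale, the rate depends on regularity in time. For $\beta>0$, define
$$
\|x\|_\beta=T^\beta\|(I-S)^\beta x\|.
$$
For example, sample a measure-preserving flow with generator $\mathcal A$ at step $\Delta t$, and take $\rho=e^{-2\Delta t}$. Then $T(I-S)$ tends to $\frac12(I-\mathcal A)$ on the domain of $\mathcal A$ as $\Delta t\to0$. Thus $\|x\|_\beta$ is a Sobolev norm along trajectories. It involves no regularity across initial states.

**Theorem 2 (Capacity Scaling Law).** *Under Assumptions 1 and 2, let $\beta>0$ and $n\ge8\lceil6\beta\rceil d$. There is a constant $C_\beta$, depending only on $\beta$, such that*
$$
\mathcal E^\star(n)\le C_\beta\,(n/d)^{-2\beta}\,\|x\|_\beta^2 .
$$
*If $\beta\ge1$, then every second-order stationary point of latent dimension $n$ satisfies*
$$
\mathcal E\le C_\beta\,(n/d)^{1-2\beta}\,\|x\|_\beta^2. \tag{18}
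$$

*Proof.* Put $N=\lceil6\beta\rceil$. Let $\Omega\ge1$ be the largest power of two with $8Nd\Omega\le n$, and set $k=2Nd\Omega$. Then $\Omega>n/(16Nd)$ and $\nu\ge d\Omega$. For $|z|\le\theta$, write $\omega=T|1-z|$, and note that $\omega\ge T(1-\theta)\ge\frac12$.

*Step 1 (a filter of degree $\mathcal O(\Omega)$).* Let $a_j=\max\{0,1-2^j/T\}$, and define
$$
Q(z)=\prod_{j=0}^{\log_2\Omega}\Big(\frac{z-a_j}{1-a_jz}\Big)^{N2^j},\qquad \deg Q<2N\Omega.
$$
If $|z|\le\theta$ and $2^j\ge\omega$, then
$$
1-\Big|\frac{z-a_j}{1-a_jz}\Big|^2=\frac{(1-a_j^2)(1-|z|^2)}{|1-a_jz|^2}\ge\frac{2^{-j}}4 .
$$
For $a_j>0$, this follows from $1-a_j^2\ge2^j/T$, $1-|z|^2\ge1/T$, and $|1-a_jz|\le2^{j+1}/T$. For $a_j=0$, it follows from $T\le2^j$.

The $j$th factor of $Q$ then has modulus at most $e^{-N/8}\le2^{-\beta}$. There are at least $\log_2(\Omega/\omega)$ such indices, and all other factors have modulus at most one. Thus
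$$
|Q(z)|\le\min\{1,\omega/\Omega\}^\beta\qquad(|z|\le\theta). \tag{19}
$$

*Step 2 (approximation).* Each factor $(z-a)/(1-az)$ is the transfer function of the orthogonal matrix
$$
\begin{bmatrix}a&\sqrt{1-a^2}\\ \sqrt{1-a^2}&-a\end{bmatrix}.
$$
Series and parallel connections preserve orthogonality and stability. There is therefore an orthogonal $U$, with stable $A$ of size $d\deg Q\le k$, such that $\sum_t\Theta_tz^t=Q(z)I_d$.

Apply (5) to $y_t=S^t\xi$, where $\xi\in\mathcal H^d$, with $z_0=q_0$ and $\eta=0$. This gives $\tau_k(\xi)\le\|Q(S)\xi\|^2$. By (19) and von Neumann's inequality,
$$
\tau_k(x)\le\Omega^{-2\beta}\|x\|_\beta^2. \tag{20}
$$

The same construction for $zQ(z)I_d$ has dimension at most $k$ and has $D=0$. Hence $CC^\top=I$, and $Z=q_0$ satisfies the state constraint. Padding with unused coordinates and using Lemma 1 gives
$$
\mathcal E^\star(n)\le\|SQ(S)x\|^2\le\Omega^{-2\beta}\|x\|_\beta^2.
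$$
This is the first claim.

Now let $\beta\ge1$ and $a=\max\{0,1-\Omega/T\}$. Since $T|1-az|\le\Omega+\omega$, (19) implies $T|1-az|\,|Q(z)|\,\omega^{-\beta}\le2\Omega^{1-\beta}$. Hence
$$
T^2\tau_k(x^a)\le4\,\Omega^{2-2\beta}\|x\|_\beta^2. \tag{21}
$$

*Step 3 (indices with $\gamma_i\le T$).* By (12) and (21),
$$
\|R_a(S)v_i\|^2\le96\,\Omega^{1-2\beta}\|x\|_\beta^2/d .
$$
On $|z|\le\theta$, we have $|1-R_a|\le\min\{2,\omega/\Omega\}$. The identity $1=(1-R_a)^N+R_a\sum_{j<N}(1-R_a)^j$ and von Neumann's inequality therefore give
$$
\|v_i\|\le2^N\big(\|R_a(S)v_i\|+\Omega^{-\beta}\|v_i\|_\beta\big).
$$
Apply $T^\beta(I-S)^\beta$ to the last identity in (10) and take norms. Since $S$ is a contraction, $\sum_i\|v_i\|_\beta^2\le\|x\|_\beta^2$. These indices thus contribute at most $C_\beta\Omega^{1-2\beta}\|x\|_\beta^2$ to (11).

*Step 4 (indices with $\gamma_i>T$).* Here the middle expression in (17) is at most $12\tau_k/\nu$. By (20), these indices contribute at most $12\Omega^{-2\beta}\|x\|_\beta^2$ to (11). Adding the two contributions proves (18). ∎

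### D. Representation-Learning Gap: Why One Power Is Lost

The two exponents in Theorem 2 differ by one. This difference is a property of the loss. A model can devote all its modes to weak, fast oscillations, each of which holds one mode in place. A much stronger slow oscillation then remains unexplained.

**Theorem 3 (Sharpness).** *There are constants $c>0$ and $c_\beta>0$, the latter depending only on $\beta$, with the following property. For every even $n\ge2$ and every integer $T\ge4n$, there are nonzero systems with $d=1$, $n_u=0$, $M=1$, and $\rho=1-1/T$ as follows.*

*(i) For one system, the loss has a local minimizer of latent dimension $n$ such that, for all $\beta>0$ and $k\ge2$,*
$$
\mathcal E\ge c_\beta\min\{1,n^{1-2\beta}\}\|x\|_\beta^2,\qquad \mathcal E\ge c\,n^2\,\mathcal E^\star(n),\qquad \mathcal E\ge c\,n\,\tau_k .
$$

*(ii) For another system, $\mathcal E^\star(n)\ge c_\beta n^{-2\beta}\|x\|_\beta^2$ for all $\beta>0$.*

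*Proof.* *Step 1 (periodic systems).* Choose powers $P_j=P_{-j}\ge0$ for $1\le|j|\le n$, with $P_1>0$, and let
$$
x_t=2\sqrt{P_1}\cos\frac{2\pi(t+t_0)}T+2\sum_{j=2}^n\sqrt{P_j}\cos\frac{2\pi jt}T.
$$
For generic $t_0$, the $T$ values in one period are distinct. They form a periodic orbit of a map $f$, which can be taken to be a polynomial. Let $\mu$ be uniform on the orbit.

The Fourier characters are orthonormal eigenfunctions of $S$, with eigenvalues $w_j=\theta e^{2\pi\mathrm ij/T}$. Since $T|1-w_j|\le8|j|$,
$$
\|x\|_\beta^2\le\sum_jP_j(8|j|)^{2\beta}. \tag{22}
$$

For (ii), take all $P_j=1$. For any complex coefficients $c_j$, restricting the sum to one period gives
$$
\sum_t\Big|\sum_jc_jw_j^t\Big|^2\ge\rho^{T-1}T\sum_j|c_j|^2\ge\frac Te\sum_j|c_j|^2 .
$$
So $\mathcal X_x$ has $2n$ squared singular values of size at least $T/e$, and $\tau_n\ge n/e$. Now (3) and (22) prove (ii).

*Step 2 (the loss as a function of the eigenvalues).* Consider an observable model, and let $\alpha_l$ be the eigenvalues of $A$. Its transfer function is
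$$
\sum_t\Theta_tz^t=\pm\frac{\det(A-z)}{\det(I-zA)}.
$$
To see this, multiply $\begin{bmatrix}I-zA&-zL\\ C&D\end{bmatrix}$ on the right by $U^\top$ and take determinants.

Write $[w,\alpha]=|w-\alpha|/|1-\bar\alpha w|$ for the pseudo-hyperbolic distance. Since $S/\theta$ is an isometry, (6) shows that the minimum of the loss over encoders is $\Gamma H$, where
$$
H=\sum_jP_j\prod_l[w_j,\alpha_l]^2,\qquad \Gamma=1+\frac1{T(e^{\kappa/T}-1)},\qquad \kappa=-T\sum_l\log|\alpha_l|^2. \tag{23}
$$
Here we used $D^2=e^{-\kappa/T}$ and $\gamma_1=D^2/(1-D^2)$. As a function of $\kappa$, the prefactor satisfies $1\le\Gamma\le1+1/\kappa$ and $|\Gamma'|\le\kappa^{-2}$.

*Step 3 (separated discs).* Let $\Lambda=\{j:n/2<|j|\le n\}$, which has $n$ elements. For a small absolute constant $\delta\le1/3$, set $P_j=1$ on $\Lambda$, set $P_{\pm1}=\delta^2n^2$, and set all other powers to zero.

For $l\in\Lambda$, restrict $\alpha_l$ to the closed disc $[w_l,\alpha_l]\le\delta$, with $\alpha_{-l}=\bar\alpha_l$. For $j\ne l$, the bounds $|j-l|\le T/2$ and $\rho\ge7/8$ give
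$$
1-[w_j,w_l]^2=\frac1{1+4\rho T^2\sin^2(\pi(j-l)/T)}\le\frac1{14(j-l)^2}.
$$
For every $w$ in the unit disc,
$$
\frac{1-\delta}{1+\delta}\le\frac{1-[w,\alpha_l]^2}{1-[w,w_l]^2}\le\frac{1+\delta}{1-\delta}. \tag{24}
$$
Indeed, by Möbius invariance we may take $w_l=0$, and the ratio is then $(1-|\alpha_l|^2)/|1-\bar\alpha_lw|^2$.

It follows that $1-[w_j,\alpha_l]^2\le1/(7(j-l)^2)$ for $j\ne l$. In particular, the discs are disjoint, and
$$
\prod_{l\ne j}[w_j,\alpha_l]^2\ge1-\frac{\pi^2}{21}>\frac12. \tag{25}
$$
Taking $w=0$ in (24) also shows that $\kappa\ge n/2$, so $\Gamma\le2$.

*Step 4 (the constrained minimum is interior).* Minimize $\Gamma H$ over this compact set. Suppose that a minimizer has $[w_l,\alpha_l]=\delta$ for some $l$. Replace $\alpha_{\pm l}$ by $w_{\pm l}$. The effects are as follows, with absolute implied constants.

- The terms $j=\pm l$ of $H$ drop to zero. By (25), their total decrease is at least $\delta^2$.
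- Every other term with $j\in\Lambda$ contains the unchanged factor $[w_j,\alpha_j]^2\le\delta^2$. By (24), the changed factors move by $\mathcal O(\delta/(j\mp l)^2)$. The total change is $\mathcal O(\delta^3)$.
- The terms $j=\pm1$ change by $\mathcal O(P_1\delta/n^2)=\mathcal O(\delta^3)$.
- By (24), $\kappa$ changes by $\mathcal O(\delta)$, so $\Gamma$ changes by $\mathcal O(\delta/n^2)$. Since $H\le2P_1+n\delta^2\le3\delta^2n^2$, this contributes $\mathcal O(\delta^3)$.

The product $\Gamma H$ therefore changes by at most $-\delta^2+\mathcal O(\delta^3)$. This is negative once $\delta$ is fixed small enough, which is a contradiction.

Take a real observable model with the minimizing eigenvalues and its optimal encoder. Every nearby model is observable and has one eigenvalue in each disc, so its loss is no smaller. This model is a local minimizer of (1).

*Step 5 (its loss).* By (25), the terms $j=\pm1$ give $\mathcal E\ge\delta^2n^2$. By (22),
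$$
\|x\|_\beta^2\le64^\beta(2\delta^2n^2+n^{2\beta+1}).
$$
A model with eigenvalues $w_{\pm1}$ and all but one conjugate pair of the $w_l$, $l\in\Lambda$, has loss at most $4$ by (23). Removing the two characters $j=\pm1$ shows that $\tau_k\le n$ for $k\ge2$. These bounds prove (i). ∎

*What Theorems 2 and 3 say about scaling.* Take the worst case over systems with $d=1$ and $\|x\|_\beta\le1$, over all horizons, and let $n$ be large and even. The excess losses then have the following exact orders.

| Regularity | Global minimum | Worst local minimum |
|---|---|---|
| $\beta\ge1$ | $n^{-2\beta}$ | $n^{1-2\beta}$ |
| $0<\beta\le1/2$ | $n^{-2\beta}$ | bounded below by a positive constant |

For $1/2<\beta<1$, we have the lower bound $n^{1-2\beta}$ but no matching upper bound. With $T=4n$ and $k=\lfloor n/4\rfloor$, Theorem 3(i) also shows that the factor in (16) has the right order in that regime.

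## IV. Finite Networks and Finite Data

The encoder has so far been unrestricted. Because Proposition 1 holds for any target, it also applies to an empirical loss and a finite network.

Let $n_u=0$ and $|x_0|\le R$ almost surely. By Assumption 2, the same bound holds for every $x_t$. We observe $m$ independent trajectories, and $\hat{\mathcal L}$ is (1) with the expectation replaced by the sample mean.

The encoder is $\Psi=\mathbf W\varphi(x)$. The last hidden layer $\varphi$ belongs to a class $\mathcal F$ and includes the coordinates of $x$. It may depend on the data in any way. Let $\Pi$ be the least-squares projection onto the span of its components on the $m$ initial states, and let $\|\cdot\|_m$ be the empirical norm. Define the regression residual
$$
\epsilon_{\rm feat}=\frac1T\sum_t\theta^t\|(I-\Pi)x_t\|_m^2 .
$$
Let $V\ge1$ bound the pseudo-dimension of $\{w^\top\varphi:\varphi\in\mathcal F,\ w\text{ arbitrary}\}$, under the usual measurability conditions. Let $\mathcal L_{\rm clip}$ be the population loss after each predicted coordinate is clipped to $[-R,R]$.

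**Theorem 4 (Encoders Trained on the Same Data).** *In this setting, suppose that Assumption 2 holds, and let $n>2k+2d$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for every $\varphi\in\mathcal F$ and every second-order stationary point of $\hat{\mathcal L}$ in $(\mathbf A,\mathbf W)$,*
$$
\hat{\mathcal L}\le\frac{12dT^2}{n-2k-2d}\,\tau_k+36dT^2\epsilon_{\rm feat}+C_0\,dT^2R^2\sqrt{\frac{\log(2/\delta)}m},
$$
$$
\mathcal L_{\rm clip}\le\hat{\mathcal L}+C_0\,dR^2\sqrt{\frac{V+\log(2/\delta)}m},
$$
*where $C_0$ is an absolute constant.*

*Proof.* Take $\mathcal G=\mathcal H$ in Section III-B to be the range of $\Pi$, with target $y_t=\rho^{t/2}\Pi x_t$. Let $\hat{\mathcal E}$ be the corresponding loss (2). Since $\rho\le\theta$, Pythagoras' theorem gives $\hat{\mathcal L}\le\hat{\mathcal E}+\epsilon_{\rm feat}$.

Equation (6) and Proposition 1 apply to this target. We write $\hat v=g_0$ for its residual, and keep $v$, $\psi$, and $\chi$ for the population quantities of Proposition 2 built from the same $U$.

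*Step 1 (comparison of inner products).* Let $\|h\|_\theta^2=\sum_t\theta^t|h_t|^2$. On sequences with finite $\|h\|_\theta$, define
$$
\mathcal Xh=\sum_th_t^\top S^tx,\qquad \hat{\mathcal X}h=\sum_th_t^\top y_t .
$$
The random sequence $((\rho/\theta)^{t/2}x_t)_t$ has squared $\ell^2$ norm at most $R^2/(1-\theta)\le2TR^2$. Let $\Sigma$ and $\hat\Sigma$ be its population and empirical second-moment operators. The Cauchy–Schwarz inequality gives
$$
|\langle\hat{\mathcal X}h,\hat{\mathcal X}h'\rangle_m-\langle\mathcal Xh,\mathcal Xh'\rangle|\le\Delta\|h\|_\theta\|h'\|_\theta,\qquad \Delta=T\epsilon_{\rm feat}+\|\hat\Sigma-\Sigma\|. \tag{26}
$$
A variance bound in Hilbert–Schmidt norm and McDiarmid's inequality show that, with probability at least $1-\delta/2$,
$$
\|\hat\Sigma-\Sigma\|\le2TR^2\big(1+\sqrt{2\log(2/\delta)}\big)/\sqrt m .
$$
This event does not depend on the model.

*Step 2 (upper bound on $Y$).* In the observable case, take $a=0$ and choose $c=b$ as in (14) for the population operator. Each of $\psi_t$, $\chi_t$, and $g_{t,i}$ equals $\hat{\mathcal X}h$ for a sequence $h$ that has $\ell^2$ norm at most one and vanishes before time $t$. For such a sequence, $\|h\|_\theta^2\le\theta^t$. The corresponding values of $\mathcal Xh$ are $S^t\psi$, $S^t\chi$, and $S^tv_i$.

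Using (26) and $\sum_t\theta^t\le2T$ in (7), we obtain
$$
\|Y\|_m^2\le3T(T+\gamma_i)\tau_k/\nu+3(2T+\gamma_i)\Delta. \tag{27}
$$
In the unobservable case, take a unit vector $c=b$ in the second block. Then $Y=0$, so (27) also holds. In both cases,
$$
\sum_t\|g_{t,i}\|_m^2\le T\|v_i\|^2+2T\Delta\le T\|\hat v_i\|_m^2+3T\Delta. \tag{28}
$$

*Step 3 (lower bound on $Y$).* Put $\eta_t=b^\top A^tb$. Then $|\eta_t|\le1$ and
$$
Y=\hat{\mathcal X}(\Theta e_i*\eta)+\gamma_i\hat v_i .
$$
Convolution with $\Theta$ is causal and isometric on $\ell^2$, so it does not increase partial sums of squares. Since the weights $\theta^t$ decrease, $\|\Theta e_i*\eta\|_\theta\le\|\eta\|_\theta\le\sqrt{2T}$.

Apply (15) to the contraction $A\otimes S$, or to $A_2\otimes S$ in the unobservable case, with $\xi=b\otimes v_i$. This gives $\langle\sum_t\eta_tS^tv_i,v_i\rangle\ge\frac12\|v_i\|^2$. With $\lambda_i=\frac12+\gamma_i$, (26) yields
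$$
\langle Y,\hat v_i\rangle_m\ge\lambda_i\|\hat v_i\|_m^2-\big(\sqrt{2T}+\tfrac12\big)\Delta\ge\lambda_i\|\hat v_i\|_m^2-2T\Delta .
$$
By Young's inequality, (27), and $T+\gamma_i\le2T\lambda_i$,
$$
\lambda_i\|\hat v_i\|_m^2\le\|Y\|_m^2/\lambda_i+4T\Delta\le6T^2\tau_k/\nu+16T\Delta .
$$
Substituting this and (28) into (6) gives $\hat{\mathcal E}\le12dT^2\tau_k/\nu+35dT\Delta$. Since $\epsilon_{\rm feat}\le\Delta/T$, the first claim follows.

*Step 4 (generalization).* Whatever $n$, $\mathbf A$, and $\mathbf W$ are, each coordinate of each $t$-step prediction has the form $w^\top\varphi(x_0)$. For the clipped squared loss of one such coordinate, the expected uniform deviation is at most an absolute constant times $R^2\sqrt{V/m}$ [18, Theorems 2.6.7 and 2.14.1].

Sum over the $d$ coordinates and over time, using $\sum_t\rho^t\le T$. One trajectory changes the supremum by at most $4dR^2/m$, so McDiarmid's inequality gives the stated deviation with probability at least $1-\delta/2$. Clipping cannot increase the training loss, which completes the proof. ∎

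The residual $\epsilon_{\rm feat}$ comes from an ordinary linear regression and can be computed from the training data. It vanishes when the $m$ hidden feature vectors are linearly independent, although the second bound is then uninformative because $V\ge m$. We do not prove that training the hidden layers makes $\epsilon_{\rm feat}$ small. The theorem shows that, once it is small, the nonconvex search for linear latent dynamics adds only a controlled error.

## V. Conclusion

This paper bounded the error of all second-order stationary points of the discounted multi-step Koopman loss. For unrestricted encoders, independent inputs, and a contractive discounted Koopman operator, about twice the latent dimension suffices to match the global optimum up to a factor that depends only on the horizon. For trajectories with $\beta\ge1$ time derivatives, the worst local minimum follows the law $n^{1-2\beta}$, exactly one power behind the global minimum. For $\beta\le1/2$, no decay holds uniformly in the horizon.

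The lower bounds are worst-case statements and do not say how often training reaches a poor minimum. We also do not bound the time needed to reach a stationary point. The range $1/2<\beta<1$, truncated losses, and inputs generated by feedback policies remain open.
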